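# Learning the closest Slater determinant at exponentially small fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity between an interacting fermionic state and its closest Slater determinant is typically exponentially small in the system size, which makes additive-error guarantees uninformative. We give guarantees with multiplicative error. They are controlled by the *nodal angle* of a pure state: the smallest orbital rotation that makes a reference determinant orthogonal to it. If this angle is at least $\pi/4$, every stationary point of the fidelity less than $\pi/4$ from the reference is a global maximum, and a damped Brueckner iteration reaches $1-\varepsilon$ times the maximal fidelity with polynomially many exact overlap queries. For any fixed smaller angle, exponentially many queries are necessary.

We prove that the condition holds, at every size and coupling, for a ground state of the half-filled Hubbard and repulsive $t$–$V$ models on any balanced bipartite lattice. It holds with a size-independent margin when these models carry a staggered field that is a fixed fraction of the bandwidth, and also for band insulators with sufficiently weak two-body interactions. In these two cases the closest determinant is unique and can be learned from quantum copies in quasipolynomial time, without knowing the Hamiltonian. On bounded-degree lattices in such a field, it can be computed from the Hamiltonian in deterministic polynomial time.

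## I. Introduction

Much of our understanding of interacting fermions is organized around a single Slater determinant, and the determinant of maximal overlap is a canonical choice. Paul, Zhao and Dai [1] recently studied the complexity of finding it. For $n$ particles in $m$ modes, they achieve additive error $\varepsilon$ in the fidelity in time $m^{\mathrm{poly}(n,1/\varepsilon)}$. They also show that a stationary point with fidelity above $2/3$ is the global maximum.

Both results concern states that overlap appreciably with some determinant. In bulk matter, each correlated unit cell is expected to cost a constant factor, so the best fidelity decays exponentially with the volume [2]. Every determinant is then optimal to additive error $\varepsilon$, and the value $2/3$ is never reached. Nevertheless, Ref. [1] found few spurious stationary points for small $t$–$V$ chains and suggested that physical states may have benign landscapes. This leads to the question: *can the closest Slater determinant of a large interacting system be certified and found, even though its fidelity is exponentially small?*

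To make this precise, let $\psi\in\wedge^n\mathbb C^m$ be nonzero, with $1\le n<m$. For a normalized Slater determinant $S$ ("Slater" for short), put $\mathrm F(S)=|\langle S|\psi\rangle|^2/\|\psi\|^2$. We seek $S$ with

$$\mathrm F(S)\ge(1-\varepsilon)\,\mathsf{OPT},\qquad \mathsf{OPT}=\max_S \mathrm F(S). \tag{1}$$

Let $P_S$ project onto the occupied space $W_S$ of $S$. The largest principal angle between two Slaters is $\angle(S,G)=\arcsin\|P_S-P_G\|$. We define the **nodal angle** of $\psi$ about a reference Slater $G$ by

$$\Theta=\min\{\angle(S,G):\ \langle S|\psi\rangle=0\}. \tag{2}$$

A ball of fixed angular radius is large, since all orbitals may rotate at once. For $m\ge2n$, the ball of radius $\pi/4$ contains Slaters with $|\langle S|G\rangle|^2=2^{-n}$.

**Results.** There are two main results.

- **A sharp threshold at $\pi/4$.** If $\Theta\ge\pi/4$, every stationary Slater with $\angle(S,G)<\pi/4$ is globally closest, however small its fidelity (Theorem 4). Given $G$ and exact overlap queries, Eq. (1) is solved in time $\mathrm{poly}(m,1/\varepsilon)$ (Theorem 1). For any fixed smaller nodal angle, the certificate fails and the query complexity is exponential (Theorem 3).
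- **Physical ground states meet the threshold.** A ground state of the half-filled Hubbard or repulsive $t$–$V$ model on a bipartite lattice with equal sublattices has $\Theta\ge\pi/4$, at any coupling and size. A staggered field gives a margin that depends only on its ratio to the bandwidth. A uniform margin also holds for band insulators whose interaction per orbital is below a fixed fraction of the gap (Theorem 5).

With a margin, the overlap oracle can be replaced by quantum copies of these ground states (Theorem 2). For the lattice models at bounded degree, it can be replaced by the Hamiltonian itself (Theorem 6).

| Input | Promise | Cost of solving Eq. (1) | Theorem |
|---|---|---|---|
| overlaps and $G$ | $\Theta\ge\pi/4$ | $\widetilde O(mn^2/\varepsilon)$ queries | 1 |
| quantum copies | strong margin (Definition 1) | $m^{O(\log(m/\varepsilon))}$ copies and time | 2 |
| Hamiltonian | lattice models above, bounded degree, fixed field | $\mathrm{poly}(m,1/\varepsilon)$ time | 6 |
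| overlaps and $G$ | $\Theta\ge\theta_0$, fixed $\theta_0<\pi/4$; $m\ge3n$ | $\Omega\big(\binom{m-n}{n}/m^3\big)$ queries | 3 |

*Table I. Upper and lower bounds. Classical time counts arithmetic operations.*

**Related Work.** The maximum-overlap determinant is known in chemistry as the Brueckner determinant, and the iteration we analyze is the standard orbital update for it [3]. Other numerical methods for this optimization come without global guarantees [4]. The guarantees of Ref. [1], and those for closest product states [5, 6], are additive. We know of no earlier efficient multiplicative guarantee for extensive interacting fermion systems.

Our methods descend from the Lee–Yang theorem and its quantum extensions [7]. Wong, Bravyi, Gosset and Liu [8] study qubit states whose generating polynomial has no zeros in a polydisk, and identify radius $1$ as a threshold. They prove that the reference basis state has the largest amplitude. Above the threshold they obtain a Perron–Frobenius theorem and quasipolynomial preparation circuits. The quantity $\tan\Theta$ is a Grassmannian analog of their radius.

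Rayudu, Misawa, Zhao and Takahashi [9] prove a Lee–Yang theorem for partition functions of fermionic models, including the bipartite Hubbard model. The case $V=0$ of our Theorem 5 should be regarded as a wavefunction counterpart of their result. We also borrow cone-preserving one-body semigroups from the study of the sign problem [10], Laguerre's theorem on polar derivatives [11], the Earle–Hamilton fixed-point principle [12], and polynomial interpolation with cluster enumeration [13, 14]. Our contribution is the link from zero-freeness to global optimality and learning, together with a maximum principle that admits arbitrary weak two-body interactions.

**Outline.** Section II gives the classical algorithm, Section III the quantum protocol, and Section IV the lower bound. Section V treats the landscape and Section VI treats ground states. We conclude in Section VII. Longer proofs are in the appendices.

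## II. Algorithms for learning the closest Slater

We begin with notation. For $m\times m$ matrices, let $\Gamma(A)=\wedge^nA$ and $\mathrm d\Gamma(K)=\sum K_{ij}c_i^\dagger c_j$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. Let $\mathcal H_+=W_G$ and $\mathcal H_-=W_G^\perp$, with projectors $P_\pm$, and put $v_\pm=P_\pm v$. Define

$$Q_s=s^2P_+-P_-,\qquad Q=Q_1,\qquad C_s=\{v\ne0:\ \|v_-\|\le s\|v_+\|\}.$$

A Slater with $\angle(S,G)<\pi/2$ occupies the graph of a map $Z:\mathcal H_+\to\mathcal H_-$ with $\|Z\|=\tan\angle(S,G)$. It is proportional to $|Z\rangle=\Gamma(1+Z)|G\rangle$, and

$$\mathrm F(Z)=\frac{|p(Z)|^2}{\|\psi\|^2\det(1+Z^\dagger Z)},\qquad p(Z)=\langle\psi|Z\rangle .$$

We identify $S$ with $Z$ and write $B_s=\{\|Z\|\le s\}$. Thus $S\in B_s$ exactly when $W_S\setminus0\subset C_s$. We call $\psi$ **$r$-nodeless** if $p$ has no zero in $B_r$, that is, if $\tan\Theta>r$.

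The polynomial $p$ is affine along every rank-one direction. We will often use the following fact about any polynomial $g$ with this property. Suppose $g(X+Y)\neq0$ whenever $Y$ has rank at most one and $\|Y\|\le\kappa$. Then, for every matrix $Y$,

$$|\partial_Y\log g(X)|\le\|Y\|_1/\kappa . \tag{3}$$

For rank-one $Y$, this is the bound for an affine function with no zero in a disk. The general case follows from the singular value decomposition.

Since $\sigma\mapsto\log(1+\sigma^2)$ is $1$-Lipschitz, an $r$-nodeless state with $r>1$ therefore satisfies

$$|\log \mathrm F(Z)-\log \mathrm F(Z')|\le n\,\frac{r+1}{r-1}\,\|Z-Z'\|\qquad(Z,Z'\in B_1). \tag{4}$$

We now describe the iteration. Let $S$ have occupied orbitals $g_\mu$ and empty orbitals $f_a$, and suppose $\langle S|\psi\rangle\ne0$. Put

$$|S_{a\mu}\rangle=c^\dagger(f_a)c(g_\mu)|S\rangle,\qquad T_{a\mu}=\frac{\langle S_{a\mu}|\psi\rangle}{\langle S|\psi\rangle}.$$

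The **Brueckner map** sends $S$ to the Slater $\Phi(S)\propto\bigwedge_\mu(g_\mu+\sum_aT_{a\mu}f_a)$. By the Brillouin condition [1], $S$ is stationary for $\mathrm F$ if and only if $T=0$, that is, $\Phi(S)=S$.

In this section we assume exact query access to the overlaps $\langle S|\psi\rangle$, as in Theorem 1 of Ref. [1]. The vector $\psi$ need not be normalized. One evaluation of $\Phi$ costs $n(m-n)+1$ queries.

**Theorem 1** (Multiplicative error, the classical setting).

(a) *Let $\psi$ be $r$-nodeless with $r>1$. The closest Slater $Z_\star$ is unique and lies in $B_{1/r}$. It is the only stationary point with $\|Z\|<r$. For all $\|Z\|<r$,*

$$\|\Phi^k(Z)-Z_\star\|\le 2r^{1-2k}.$$

(b) *If $\Theta\ge\pi/4$ about a known $G$, a deterministic algorithm solves Eq. (1) with $O\big(\frac{mn^2}{\varepsilon}\log\frac n\varepsilon\big)$ overlap queries and $\mathrm{poly}(m,1/\varepsilon)$ time.*

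The proof uses three lemmas. The first is a Grassmannian version of Laguerre's theorem.

**Lemma 1** (Range of the Brueckner map). *If $\psi$ is $r$-nodeless, then $\Phi$ is an antiholomorphic map from $\{\|Z\|<r\}$ into $B_{1/r}$.*

*Proof.* By construction, $\Phi(S)$ and $\psi$ have proportional, nonzero projections onto the span of $S$ and the $S_{a\mu}$. This span contains every Slater $S'$ with $\dim(W_{S'}\cap W_S)\ge n-1$. Hence such an $S'$ is orthogonal to $\psi$ whenever it is orthogonal to $\Phi(S)$.

Suppose some $v\in W_{\Phi(S)}$ has $\|v_+\|<r\|v_-\|$. The hyperplane $v^\perp$ is the $Q_r$-orthogonal complement of $\tilde v=Q_r^{-1}v$, and

$$\tilde v^\dagger Q_r\tilde v=r^{-2}\|v_+\|^2-\|v_-\|^2<0 .$$

So the form $Q_r$ still has $n$ positive directions on $v^\perp$. It is positive definite on $W_S\cap v^\perp$, which has dimension at least $n-1$. Extend this subspace to an $n$-dimensional positive subspace of $v^\perp$.

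The resulting Slater $S'$ lies in $B_r$. It is orthogonal to $\Phi(S)$ because $v\perp W_{S'}$, and hence it is orthogonal to $\psi$. This contradiction shows that $\Phi(S)\in B_{1/r}$.

Finally, the matrix $\gamma^S_{ij}=\langle Z|c_j^\dagger c_i|\psi\rangle/\langle Z|\psi\rangle$ has range $W_{\Phi(S)}$ and kernel $W_S^\perp$. The kernel meets $\mathcal H_+$ trivially. Therefore $\Phi(Z)=\gamma^S_{-+}(\gamma^S_{++})^{-1}$, which is a rational function of $\bar Z$ and $\psi$. ∎

**Lemma 2** (Contraction). *Let $r>1$, and let $\Phi_1,\dots,\Phi_k$ be antiholomorphic maps from $\{\|Z\|<r\}$ into $B_{1/r}$. The image of $\Phi_k\circ\dots\circ\Phi_1$ has diameter at most $2r^{1-2k}$.*

*Proof.* For $|\lambda|<r^2$, set $Z_j=\lambda_j\Phi_j(Z_{j-1})$, where $\lambda_j=\lambda$ if $k-j$ is even and $\lambda_j=\bar\lambda$ otherwise. All iterates have norm below $r$, and $Z_k$ is holomorphic in $\lambda$.

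Compare two starting points. The first iterates are $O(|\lambda|)$, and each $\Phi_j$ is Lipschitz near $0$. Hence $Z_k-Z_k'=O(|\lambda|^k)$. The Schwarz lemma gives $\|Z_k-Z'_k\|\le2r(|\lambda|/r^2)^k$. Now set $\lambda=1$. ∎

The last lemma handles the Slaters outside the ball, about which the hypothesis says nothing directly.

**Lemma 3** (Reflection). *If $\psi$ is $1$-nodeless, every closest Slater lies in $B_1$.*

*Proof.* Write $S=\bigwedge_j(\cos\theta_j\,g_j+\sin\theta_j\,f_j)$ in principal-angle form, with $g_j\in\mathcal H_+$ and $f_j\in\mathcal H_-$. Suppose that exactly $\theta_1,\dots,\theta_k$ exceed $\pi/4$, with $k\ge1$. Let $S'$ be obtained by replacing these angles with $\pi/2-\theta_j$. We show that $\mathrm F(S')>\mathrm F(S)$.

Define

$$q(z)=\Big\langle\psi\Big|\bigwedge_{j\le k}(g_j+z_jf_j)\wedge\bigwedge_{j>k}(\cos\theta_jg_j+\sin\theta_jf_j)\Big\rangle ,$$

and let $\tilde q(z)=z_1\cdots z_k\,\overline{q(1/\bar z_1,\dots,1/\bar z_k)}$. Both are multi-affine polynomials. The polynomial $q$ has no zero in the closed unit polydisk, and $|\tilde q|=|q|$ on the torus. Hence $|\tilde q/q|\le1$ on the polydisk.

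All roots of $q(z,\dots,z)$ have modulus greater than one, so $|\tilde q(0)|<|q(0)|$. By the maximum principle, $|\tilde q|<|q|$ throughout the open polydisk.

Evaluate at $z_j=\cot\theta_j$ and multiply by $\prod_{j\le k}\sin\theta_j$. The inequality becomes $|\langle\psi|S\rangle|<|\langle\psi|S'\rangle|$. ∎

*Proof of Theorem 1.* (a) By Lemmas 1 and 2, the nested compact sets $\Phi^k(B_1)$ shrink to a fixed point $Z_\star\in B_{1/r}$. It attracts the open ball of radius $r$ at the stated rate, so it is the only stationary point there. By Lemma 3, every closest Slater is a stationary point in $B_1$, and so equals $Z_\star$.

(b) Put $\lambda=1+\varepsilon/(8n)$ and $\psi'=\Gamma(P_++P_-/\lambda)\psi$. An overlap with $\psi'$ costs one query to $\psi$. Since $\langle\psi'|Z\rangle=p(Z/\lambda)$, the state $\psi'$ is $r$-nodeless for $r=1+\varepsilon/(16n)$.

Iterate the Brueckner map of $\psi'$, starting from $G$. By (a) and Eq. (4), after $O(\frac n\varepsilon\log\frac n\varepsilon)$ steps we reach a point $Z$ that maximizes

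$$\mathrm F'(Z)=\frac{|p(Z/\lambda)|^2}{\|\psi\|^2\det(1+Z^\dagger Z)}$$

within a factor $e^{-\varepsilon/2}$. For every $Z$ we have $\mathrm F(Z/\lambda)\ge \mathrm F'(Z)\ge\lambda^{-2n}\mathrm F(Z/\lambda)$. The output $Z/\lambda$ therefore has fidelity at least $e^{-3\varepsilon/4}\mathsf{OPT}$. ∎

## III. Quantum setting

Given copies of $\psi$, we cannot afford to estimate $\langle S|\psi\rangle$ by projecting onto $S$, since this may succeed with exponentially small probability. Instead we continue analytically from few-body correlations. This requires a two-sided form of the nodal condition. In this section $\|\psi\|=1$.

**Definition 1.** For $r>1$, the state $\psi$ is **strongly $r$-nodeless** about $G$ if $M(A)=\langle\psi|\Gamma(A)|\psi\rangle$ is nonzero for every matrix $A$ with $AC_{1/r}\subset C_r$.

The choice $A=(1+Z)P_+$ gives $\Gamma(A)=|Z\rangle\langle G|$, so such a state is $r$-nodeless. The property persists when $r$ is decreased toward $1$. Theorem 5 establishes it for the ground states with a margin described in the introduction.

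**Theorem 2** (Multiplicative error, the quantum setting). *Fix $1<r\le2$. Let $\psi$ be strongly $r$-nodeless about some unknown Slater $G$. There is a protocol that, with probability $0.99$, solves Eq. (1) and estimates $\log\mathsf{OPT}$ within $\varepsilon$. It uses nonadaptive single-copy measurements and $m^{O_r(\log(m/\varepsilon))}$ copies and time.*

*Proof.* Write $r=\tan(\pi/4+\delta)$. For any $S\in B_1$, consider the path $A_z=P_S+z(1-P_S)$.

*A zero-free tube.* With $R_S=2P_S-1$ we have

$$QR_S+R_SQ=2-4(P_+-P_S)^2\succeq2\cos\big(2\angle(S,G)\big). \tag{5}$$

Hence $e^{\eta R_S}$ does not decrease $v^\dagger Qv$ for $\eta\ge0$. For $0<z\le1$, the matrix $A_z$ is a multiple of such an exponential. So $A_z$ preserves $C_1\cup\{0\}$ for all $z\in[0,1]$.

A unit vector $v\in C_{1/r}$ makes an angle at most $\pi/2-\delta$ with $W_S$. Thus $\|A_zv\|\ge\|P_Sv\|\ge\sin\delta$. If $\|A-A_z\|\le\sin^2\delta$, then $Av$ is nonzero and within angle $\delta$ of $A_zv$, so $Av\in C_r$. It follows that $M(A)\ne0$.

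Put $\kappa=\frac12\sin^2\delta$. Within distance $\kappa$ of $[0,1]$, the functions

$$L(z)=\log M(A_z),\qquad L_{a\mu}(z)=\partial_y\log M(A_z+yf_ag_\mu^\dagger)\big|_{y=0}$$

are holomorphic. By Eq. (3), they are bounded by $2m/\kappa$.

*The two endpoints.* At $z=0$ we have $\Gamma(P_S+yf_ag_\mu^\dagger)=(|S\rangle+y|S_{a\mu}\rangle)\langle S|$. Therefore

$$L(0)=\log \mathrm F(S),\qquad L_{a\mu}(0)=\overline{T_{a\mu}} .$$

At $z=1$ we use the normal-ordered expansion

$$\Gamma(1+X)=\sum_j\frac{:\!\mathrm d\Gamma(X)^j\!:}{j!}. \tag{6}$$

The Taylor coefficients of $L$ and $L_{a\mu}$ up to order $k$ are thus explicit polynomials in the entries of the reduced density matrices of order at most $k+1$. The $j$th term of Eq. (6) involves $m^{2j}$ entries, and the constant term is exactly $1$. These polynomials can therefore be evaluated in time $m^{O(k)}$, and they amplify entrywise errors by at most $m^{O(k)}$.

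Fix a target accuracy $\zeta$ and take $k=O_r(\log(m/\zeta))$. Measure each even Majorana monomial of degree at most $2k+2$ on $m^{O(k)}$ copies. By Hoeffding's inequality, all entries are then known to accuracy $m^{-O(k)}$ with probability $0.99$. Lemma 5 of Appendix C continues the series from $z=1$ to $z=0$. From this one data set, it yields $\log \mathrm F(S)$ and $\Phi(S)$ within $\zeta$ for every $S\in B_1$.

*The iteration.* By Lemma 6, the $n$ most occupied natural orbitals form a Slater in $B_{1/r}$, and their occupations are separated from the rest by a gap depending only on $r$. The estimated one-body density matrix therefore gives a starting point in $B_1$. No step requires knowing $G$.

If $\zeta\le1-1/r$, the approximate iterates remain in $B_1$. By Lemma 2 and Cauchy's estimate, $\Phi^j$ is Lipschitz on $B_1$ with constant $2r^{1-2j}/(r-1)$. These constants are summable, so the accumulated error is $O_r(\zeta)$. Take $\zeta$ to be a small multiple of $\varepsilon/n$, run $O_r(\log(n/\varepsilon))$ steps, and apply Eq. (4). ∎

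Ref. [1] notes that the one-body density matrix does not determine the closest Slater. The proof above shows that, for strongly nodeless states, density matrices of logarithmic order determine it to inverse-polynomial accuracy.

## IV. Computational hardness

The angle in Theorem 1(b) cannot be lowered. The following bound needs no complexity assumption.

**Theorem 3** (Query lower bound below $\pi/4$). *Fix $0<r<1$, let $n$ be sufficiently large, and let $m\ge3n$. Suppose a randomized algorithm is given $G$ and exact overlap queries to an arbitrary unnormalized $r$-nodeless $\psi$. If it returns $S$ with $\mathrm F(S)\ge\mathsf{OPT}/2$ with probability at least $2/3$, then it makes $\Omega\big(\binom{m-n}{n}/m^3\big)$ queries.*

*Proof.* Let $D=\binom{m-n}{n}$ and $\Lambda=r^{-n}/2\ge10$. Let $|I\rangle$ be a uniformly random basis Slater in $\wedge^n\mathcal H_-$. Let $\xi\in\wedge^n\mathcal H_-$ have independent complex Gaussian coordinates of variance $\sigma^2=c/m^3$. Put

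$$\psi_I=|G\rangle+\Lambda(|I\rangle+\xi). \tag{7}$$

Wedge products of $n$ unit vectors have a $D^{-1/2}$-net of size $e^{O(m^3)}$, obtained by discretizing each factor. Also $\|\xi\|\le20\sigma\sqrt D$ except with probability $1/400$. For small $c$, a union bound shows that, with probability $0.99$, $\xi$ has overlap at most $0.1$ with every such wedge product.

On this event, $|p(Z)-1|\le1.1\Lambda\|Z\|^n\le0.55$ on $B_r$, so the promise holds. Moreover $|\langle I|\psi_I\rangle|\ge0.9\Lambda$. A successful output thus satisfies $|\langle S|I\rangle|\ge0.9/\sqrt2-0.2>0.43$. A given $S$ satisfies this for at most five values of $I$.

Now run the algorithm on $\psi_0=|G\rangle+\Lambda\xi$, with $I$ drawn independently. The event $|\langle S|I\rangle|>0.43$ has probability at most $5/D$, compared with at least $0.65$ for $\psi_I$.

Project the $q$ successive queries onto $\wedge^n\mathcal H_-$ and orthonormalize them to vectors $u_j$. Given the past, each new answer is equivalent to a Gaussian of variance $\sigma^2$. Its mean is $0$ for $\psi_0$ and $\langle u_j|I\rangle$ for $\psi_I$. The relative entropy of the $\psi_0$ experiment with respect to the $\psi_I$ experiment is therefore

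$$\mathbb E\sum_j|\langle u_j|I\rangle|^2/\sigma^2\le q/(D\sigma^2).$$

Pinsker's inequality gives $q=\Omega(D\sigma^2)$. ∎

## V. Optimization landscape

At $\Theta=\pi/4$ the closest Slater need not be unique. An example is the equal superposition of the two charge-density-wave patterns of a half-filled chain. Stationarity still certifies optimality.

**Theorem 4** ($\pi/4$ certificate). *If $\Theta\ge\pi/4$, then some closest Slater has $\angle(S,G)\le\pi/4$, and every stationary Slater with $\angle(S,G)<\pi/4$ is globally closest.*

*The threshold is sharp. For every $0<r<1$ and all large $n$, there is an $r$-nodeless state for which $G$ is stationary and $\mathrm F(G)\le5r^{2n}\,\mathsf{OPT}$.*

*Proof.* Let $\angle(S,G)<\pi/4$, and put $\psi_\eta=\Gamma(e^{\eta R_S})\psi$ for $\eta>0$. By Eq. (5), $e^{\eta R_S}$ strictly increases $v^\dagger Qv$. It therefore carries $B_1$ into the open unit ball, where $p$ has no zero. By compactness, $\psi_\eta$ is $r$-nodeless for some $r>1$.

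By Theorem 1(a), the closest Slater to $\psi_\eta$ lies in $B_1$. A limit point as $\eta\to0$ proves the first claim.

The operator $\Gamma(e^{\eta R_S})$ acts as a scalar on each particle-hole sector of $S$. If $S$ is stationary for $\psi$, it is therefore stationary for $\psi_\eta$. By Theorem 1(a), it is then closest to $\psi_\eta$ for every $\eta>0$. Letting $\eta\to0$ proves the second claim.

For sharpness, take the state of Eq. (7), on the event described there. It has no single excitations of $G$, and $\mathrm F(G)/\mathsf{OPT}\le(0.9\Lambda)^{-2}$. ∎

This complements the $2/3$ certificate of Ref. [1]. That certificate needs high fidelity and nothing else. Ours needs a zero-free region and places no condition on the fidelity.

## VI. Ground states

Fix an orthonormal basis $e_1,\dots,e_m$ in which each vector lies in $\mathcal H_+$ or $\mathcal H_-$. Let $x_i$ record an excitation of mode $i$ relative to $G$. That is, $x_i=1-n_i$ if $e_i\in\mathcal H_+$, and $x_i=n_i$ otherwise.

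**Assumption 1.** On the $n$-particle space, the Hamiltonian is

$$H=\mathrm d\Gamma(h)+\sum_{i<j}J_{ij}(x_i-x_j)^2+V, \tag{8}$$

with the following properties.

1. The Hermitian matrix $h$ has blocks satisfying $h_{++}\preceq-b$, $h_{--}\succeq b$ and $\|h_{-+}\|\le t$, where $b,t\ge0$.
2. The couplings $J_{ij}$ are nonnegative, of any size and range.
3. The operator $V=\sum v_{ijkl}\,c^\dagger(d_i)c^\dagger(d_j)c(d_k)c(d_l)$ is Hermitian, where $d_1,\dots,d_m$ is any orthonormal basis. We write $\|V\|_{\rm loc}=\max_a\sum_{(i,j,k,l)\ni a}|v_{ijkl}|$.

**Theorem 5** (Ground states are nodeless). *There is an absolute constant $C_0$ such that, under Assumption 1, the following hold.*

(a) *Let $b>0$ and $\beta=b/(b+8t)$. If $\|V\|_{\rm loc}\le b\,e^{-C_0/\beta}$, the ground state is unique and strongly $r$-nodeless, with $r=1+\beta/2$.*

(b) *If $b=0$ and $V=0$, some ground state has $\Theta\ge\pi/4$.*

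The proof, in Appendix A, is a maximum principle for imaginary-time evolution. We examine the first moment at which a zero of the overlap would touch a suitable region. The field $b$ pushes the zero outward, and the couplings $J_{ij}$ cannot push it inward. A Harnack inequality shows that the effect of $V$ is a small fraction of that of the field.

For the first three examples, take any bipartite lattice $\mathcal A\cup\mathcal B$ with $|\mathcal A|=|\mathcal B|$, at half filling. Allow arbitrary complex, spin-conserving hopping between the sublattices. The hopping then connects $\mathcal H_+$ only to $\mathcal H_-$, and $t$ is its operator norm.

- **Repulsive Hubbard model.** Let $G$ be a Néel state. For the two modes on a site, $(x_i-x_j)^2=1-n_\uparrow-n_\downarrow+2n_\uparrow n_\downarrow$. So $J=U/2$ reproduces the interaction up to a constant. The term $-bQ$ in $h$ is a staggered magnetic field.
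- **Attractive Hubbard model.** Let $G$ doubly occupy $\mathcal A$. On each site, $(x_i-x_j)^2=n_\uparrow+n_\downarrow-2n_\uparrow n_\downarrow$, so $J=|U|/2$. The term $-bQ$ is a staggered potential.
- **Repulsive $t$–$V$ model.** Let $G$ occupy $\mathcal A$. On each bond, $(x_i-x_j)^2=2(n_i-\frac12)(n_j-\frac12)+\frac12$, which is the interaction in its particle-hole symmetric form.
- **Band insulators.** Let $h$ be any Hermitian matrix with no spectrum in $(-b,b)$, and let $G$ fill its negative levels. Then $t=0$ and $J=0$. Part (a) gives $r=3/2$ whenever $\|V\|_{\rm loc}\le e^{-C_0}b$.

**Corollary 1** (The Hubbard landscape). *Consider the half-filled Hubbard model with $U\ne0$ and real hopping on a connected bipartite lattice with equal sublattices. Let $G$ be as above. For its ground state, every stationary Slater less than $\pi/4$ from $G$ is globally closest, and Theorem 1(b) applies.*

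*In a staggered field $b>0$, the closest Slater is unique. The Brueckner iteration converges to it from $G$ at a rate depending only on $b/t$.*

*Proof.* At zero field the ground state is unique by Lieb's theorems [15], so Theorem 5(b) applies to it. In a field, use Theorem 5(a). Theorems 1 and 4 give the conclusions. ∎

For lattice models in a field, no access to the state is needed.

**Theorem 6** (Computing from the Hamiltonian). *Assume the hypotheses of Theorem 5(a), with $d_i=e_i$ and with $h_{++}$ and $h_{--}$ diagonal in this basis. Suppose each mode appears in at most $\Delta$ terms of $H$.*

*Given $H$ and $G$, a deterministic classical algorithm solves Eq. (1) for the ground state and computes $\log\mathsf{OPT}$ within $\varepsilon$. It uses $(m/\varepsilon)^{O(1)}$ arithmetic operations, with an exponent depending only on $\Delta$ and $\beta$.*

In particular, the exponent does not depend on the Hubbard coupling $U$. The proof, in Appendix B, continues the closest Slater analytically from the atomic limit.

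## VII. Discussion

We have shown that the closest Slater determinant can be tractable even when its fidelity is exponentially small. The nodal angle $\pi/4$ is a sharp threshold both for the stationarity certificate and for polynomial query complexity. Half-filled bipartite Hubbard models and weakly interacting band insulators meet it at every size. For these families, this proves a form of the benign-landscape suggestion of Ref. [1].

The results have limits. They concern pure states, and they do not exclude spurious stationary points outside the zero-free ball. We establish the nodal condition from the structure of the Hamiltonian and give no efficient test for it in general. The doped Hubbard model is not covered, and this includes the dilute clusters simulated in Ref. [1]. At zero field, our algorithm needs exact overlap queries. The constant $C_0$ and the exponents in Theorems 2 and 6 are not optimized.

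Several questions remain. Can the quasipolynomial cost of Theorem 2 be made polynomial? Can Theorem 6 be extended to zero field, perhaps with a quantum computer? Finally, the Brueckner map and the reflection argument both have natural analogs for Gaussian states with pairing, which suggests a similar theory for superconductors.

## Appendix A: Proof of Theorem 5

Assume the hypotheses of part (a). Let $h(w)$ be $h$ with both off-diagonal blocks multiplied by $w$. Let $H(w)$ be Eq. (8) with $h$ replaced by $h(w)$ and $V$ by $wV$. For use in Appendix B, we allow any $w$ in the rectangle

$$\mathcal W=\{|\mathrm{Re}\,w|<2,\ |\mathrm{Im}\,w|<\beta\}.$$

### 1. The zero-free region

Let $(s,s')$ be either $(r,1+\beta)$ or $(1/(1+\beta),1/r)$. In both cases $\frac12\le s<s'\le2$ and $s'-s\ge\beta/6$. In terms of the two largest singular values, define the compact region

$$\mathcal R=\{Z:\ \sigma_1(Z)\le s',\ \sigma_2(Z)\le s\}.$$

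Equivalently, the graph of $Z$ lies in $C_{s'}\cup\{0\}$, and some hyperplane of the graph lies in $C_s\cup\{0\}$.

Call a bra $\langle\chi|$ **zero-free** if $\langle\chi|Z\rangle\neq0$ on $\mathcal R$. This is an open condition, and $\langle G|$ satisfies it. Let $\mathcal K$ be the set of nonzero limits of zero-free bras.

Call an invertible matrix $A$ **admissible** if it maps each of $C_s$ and $C_{s'}$ into itself. Then $\Gamma(A)$ maps each of $\mathcal R$ and $B_s$ into itself, up to nonzero scalars. Hence $\chi\mapsto\chi\Gamma(A)$ preserves $\mathcal K$.

If $Z\in B_s$ and $Y$ has rank one with $\|Y\|\le s'-s$, then $Z+Y\in\mathcal R$. By Eq. (3) and a limit, every $\chi\in\mathcal K$ satisfies

$$|\langle\chi|Z'\rangle|\le e^{6\|Z-Z'\|_1/\beta}\,|\langle\chi|Z\rangle|\qquad(Z,Z'\in B_s). \tag{A1}$$

In particular $\chi$ has no zero in $B_s$, since one zero would force $\chi=0$.

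### 2. The boundary lemma

**Lemma 4.** *Suppose $\varphi\in\mathcal K$ vanishes at $Z_*\in\mathcal R$. Let $Z_0\in B_s$ be $Z_*$ with its largest singular value set to zero. Define*

$$\omega(\chi)=\frac{\langle\chi|Z_*\rangle}{\langle\chi|Z_0\rangle},\qquad \ell(O)=\frac{\langle\varphi|O|Z_*\rangle}{\langle\varphi|Z_0\rangle}.$$

*Then $|\omega-1|\le1$ on $\mathcal K$, and $\mathrm{Re}\,\ell(H(w))<0$ for all $w\in\mathcal W$.*

*Proof.* The points $Z_0+y(Z_*-Z_0)$ with $|y|\le1$ lie in $\mathcal R$, and overlaps are affine in $y$. So $|\omega-1|<1$ for zero-free bras, and the first claim follows by a limit.

In particular $\mathrm{Re}\,\omega\ge0$ on $\mathcal K$, while $\omega(\varphi)=0$. Moreover $\ell(O)$ is the derivative of $\omega(\varphi e^{\tau O})$ at $\tau=0$. Therefore

$$\varphi e^{\tau O}\in\mathcal K\ \text{ for all }\tau\ge0\quad\Longrightarrow\quad \mathrm{Re}\,\ell(O)\ge0 . \tag{A2}$$

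Put $K=-h(w)-\frac b2Q$. We treat in turn the four terms of

$$-H(w)=\tfrac b2\,\mathrm d\Gamma(Q)+\mathrm d\Gamma(K)-\sum J_{ij}(x_i-x_j)^2-wV .$$

*Step 1: the field.* For Hermitian $X$ commuting with $Q$, put $a(X)=\mathrm{Re}\,\ell(\mathrm d\Gamma(QX))$. If $X\succeq0$, then $e^{\tau QX}$ is admissible, so $a(X)\ge0$. Thus $a$ is linear and monotone.

The function $g(\lambda)=1-\langle\varphi|\lambda Z_*\rangle/\langle\varphi|\lambda Z_0\rangle$ is holomorphic on the unit disk, with $g(0)=0$. It is bounded by $1$, because $P_++\lambda P_-$ is admissible for $0<|\lambda|\le1$. By the Schwarz lemma,

$$\mathrm{Re}\,\omega\big(\varphi\Gamma(e^{\tau Q})\big)=1-\mathrm{Re}\,g(e^{-2\tau})\ge1-e^{-2\tau}.$$

Hence $a(1)\ge2$.

*Step 2: the hopping.* Let $\dot v=Kv$. Consider a moment at which $\|v_+\|=1$ and $\|v_-\|=u\in\{s,s'\}$. Put $\zeta=v_-^\dagger h_{-+}v_+$, so that $|\zeta|\le tu$. Then

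$$\frac{d}{d\tau}\log\frac{\|v_-\|}{\|v_+\|}\le-b+\mathrm{Re}(w\bar\zeta)-\frac{\mathrm{Re}(w\zeta)}{u^2}\le-b+t\Big(|\mathrm{Re}\,w|\,\big|u-\tfrac1u\big|+|\mathrm{Im}\,w|\big(u+\tfrac1u\big)\Big).$$

The right side is at most $-b+6.5\,t\beta<0$. So $e^{\tau K}$ is admissible, and $\mathrm{Re}\,\ell(\mathrm d\Gamma(K))\ge0$.

*Step 3: the strong interaction.* This is the two-spin Lee–Yang argument. The operator $z^{x_i}$ acts on $|Z\rangle$ by multiplying one row or column of $Z$ by $z$. For $|z|\le1$ this increases no singular value, so it preserves $\mathcal R$. For zero-free $\chi$ and $Z\in\mathcal R$, we can therefore factor

$$\langle\chi|z^{x_i+x_j}|Z\rangle=c_0(1+\alpha_1z)(1+\alpha_2z),\qquad c_0\ne0,\quad|\alpha_1|,|\alpha_2|<1 .$$

With $c=e^{-\tau}\in(0,1]$, this gives

$$\langle\chi|e^{-\tau(x_i-x_j)^2}|Z\rangle=c_0\big[(1+c\alpha_1)+\alpha_2(c+\alpha_1)\big].$$

The right side is nonzero, because $|c+\alpha_1|\le|1+c\alpha_1|\neq0$. So this gate preserves $\mathcal K$, and Eq. (A2) gives $-\mathrm{Re}\,\ell((x_i-x_j)^2)\ge0$.

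*Step 4: the weak interaction.* Fix one monomial $O$ of $V$. Let $E$ be the $m\times8$ matrix whose first four columns are the vectors $P_+d_i$, and whose last four are the vectors $P_-d_i$. Here $i$ runs over the distinct indices of $O$, and unused columns are zero.

Then $EE^\dagger\preceq1$, and $EE^\dagger$ commutes with $Q$. Also $Q_uE=Eq_u$, where $q_u=\mathrm{diag}(u^2I_4,-I_4)$. We claim that, for an absolute constant $C$,

$$|\ell(O)|\le e^{C/\beta}\,a(EE^\dagger). \tag{A3}$$

For an $8\times8$ matrix $Y$, let $A_Y=1+EYE^\dagger$. Since $Q_u\succeq-1$,

$$A_Y^\dagger Q_uA_Y-Q_u\succeq E\big(q_uY+Y^\dagger q_u-\|Y\|^2\big)E^\dagger .$$

Put $Y_0=q_1/4$. For $u\in[\frac12,2]$, the matrix in parentheses is positive semidefinite in two cases:

- if $Y=\lambda Y_0$ with $|\lambda-1|\le1$, it is at least $\mathrm{Re}\,\lambda/8-|\lambda|^2/16\ge0$;
- if $\|Y-Y_0\|\le1/200$, it is at least $1/8-8/200-(0.255)^2>0$.

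In both cases $\|Y\|\le\frac12$, so $A_Y$ is admissible. On these two sets, $\Omega(Y)=\omega(\varphi\Gamma(A_Y))$ is therefore holomorphic with nonnegative real part.

Let $\alpha=\frac14\ell(\mathrm d\Gamma(QEE^\dagger))$ be the derivative of $\Omega(\lambda Y_0)$ at $\lambda=0$. Since $\Omega(0)=0$, we have $\mathrm{Re}(\lambda\alpha)\ge0$ whenever $\mathrm{Re}\,\lambda>0$. Hence $\alpha$ is real, and $\alpha=a(EE^\dagger)/4$.

A holomorphic function $g$ with $\mathrm{Re}\,g\ge0$ on the unit disk obeys the Harnack bounds

$$\frac{1-|z|}{1+|z|}\,|g(0)|\le|g(z)|\le\frac{1+|z|}{1-|z|}\,|g(0)| .$$

Apply the lower bound on the disk $|\lambda-1|<1$ and let $\lambda\downarrow0$. This gives $|\Omega(Y_0)|\le2\alpha$. The upper bound then gives $|\Omega(Y)|\le6\alpha$ for $\|Y-Y_0\|\le1/400$.

On this ball we have

$$\ell(\Gamma(A_Y))=\Omega(Y)\,\frac{\langle\varphi|\Gamma(A_Y)|Z_0\rangle}{\langle\varphi|Z_0\rangle}.$$

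Write $\Gamma(A_Y)|Z_0\rangle=c'|Z'\rangle$ with $Z'\in B_s$. The scalar $c'$ is the determinant of the identity plus a matrix of rank at most $8$ and bounded norm, so $c'=O(1)$. The matrix $A_Y$ fixes $\ker E^\dagger$ pointwise, so $Z'-Z_0$ has rank at most $8$. Hence $\|Z'-Z_0\|_1\le32$. By Eq. (A1), $|\ell(\Gamma(A_Y))|\le e^{O(1/\beta)}\alpha$ on the ball.

By Eq. (6), $\ell(\Gamma(A_Y))$ is a polynomial of degree at most $8$ in the $64$ entries of $Y$. All norms on this fixed space of polynomials are equivalent. Its coefficients are therefore also at most $e^{O(1/\beta)}\alpha$.

Up to sign, the quadratic coefficients are the values of $\ell$ on the operators $c^\dagger c^\dagger cc$ built from columns of $E$. Since $O$ is a sum of at most $16$ such operators, Eq. (A3) follows.

Summing over the monomials of $V$ gives $\sum|v_{ijkl}|\,EE^\dagger\preceq\|V\|_{\rm loc}$. Monotonicity of $a$ now yields $|\ell(V)|\le e^{C/\beta}\|V\|_{\rm loc}\,a(1)$.

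*Conclusion.* Since $|w|<3$, the four steps give

$$-\mathrm{Re}\,\ell(H(w))\ge\Big(\frac b2-3e^{C/\beta}\|V\|_{\rm loc}\Big)a(1).$$

This is positive for $C_0=C+2$. ∎

### 3. Consequences

(i) *For $w\in\mathcal W$, the flow $\chi\mapsto\chi e^{-\tau H(w)}$ preserves zero-free bras.* Otherwise, let $\varphi\in\mathcal K$ be the bra at the first time of failure, and apply Lemma 4. Along the flow, $\mathrm{Re}\,\omega$ is nonnegative before that time and zero at it. Its derivative there is $-\mathrm{Re}\,\ell(H(w))>0$, which is impossible.

(ii) *Every left eigenvector of $H(w)$ in $\mathcal K$ is zero-free.* At a zero we would have $\ell(H(w))=0$, contradicting Lemma 4.

(iii) *For real $w\in\mathcal W$, the ground state $\psi_w$ is unique and zero-free.* Zero-free bras form a nonempty open set, so one of them has a nonzero projection onto the ground space. By (i), this projection lies in $\mathcal K$. By (ii), it is zero-free.

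Among the nonzero ground states, the zero-free ones form an open set, which by (ii) is also closed. By connectedness, all nonzero ground states are zero-free. None of them is orthogonal to $G$, so the ground space is one-dimensional.

(iv) *Every zero-free $\chi$ has $\langle\chi|\psi\rangle\ne0$, where $\psi=\psi_1$.* Let $E_0$ be the ground energy. By (i), the linear functions $\chi\mapsto\langle\chi|e^{-\tau(H-E_0)}|G\rangle$ have no zero on the open set of zero-free bras. Their limit is a nonzero multiple of $\chi\mapsto\langle\chi|\psi\rangle$. By Hurwitz's theorem, it has no zero there either.

We can now prove part (a). Statement (iii), with the first choice of $(s,s')$, shows that $\psi$ is unique and $r$-nodeless. Let $AC_{1/r}\subset C_r$. Then $\langle\psi|\Gamma(A)$ has no zero in $B_{1/r}$, so it is zero-free for the second choice of $(s,s')$. By (iv), $\langle\psi|\Gamma(A)|\psi\rangle\ne0$.

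For part (b), replace $h$ by $h-\eta Q$ and apply part (a). A limit point of the normalized ground states as $\eta\downarrow0$ is a ground state of $H$. By Hurwitz's theorem, its overlap polynomial has no zero with $\|Z\|<1$. ∎

## Appendix B: Proof of Theorem 6

*Analytic continuation.* Use the region of Appendix A with $s=r$. By (i), the bras

$$\varphi_{\tau,w}=\frac{\langle G|e^{-\tau H(w)}}{\langle G|e^{-\tau H(w)}|G\rangle}$$

are zero-free and holomorphic in $w\in\mathcal W$. By Eq. (A1) and Cauchy's estimate, their norms are at most $e^{O(m/\beta)}$. By (iii), they converge for real $w$ as $\tau\to\infty$. Vitali's theorem gives a holomorphic limit $\varphi_w\in\mathcal K$ on all of $\mathcal W$. Each vector $\varphi_w^\dagger$ is $r$-nodeless.

Let $\Phi_w$ be the Brueckner map of $\varphi_w^\dagger$. It is jointly antiholomorphic in $(Z,w)$, so $\Xi_w=\Phi_{\bar w}\circ\Phi_w$ is jointly holomorphic. By Lemma 2, the iterates $\Xi_w^k(0)$ converge uniformly to a holomorphic function $Z(w)\in B_{1/r}$. For real $w$, this is the closest Slater.

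For real $w$ we also have

$$\mathsf{OPT}(w)=\frac{\langle\varphi_w|Z(w)\rangle\ \overline{\langle\varphi_{\bar w}|Z(\bar w)\rangle}}{\det\big(1+Z(\bar w)^\dagger Z(w)\big)\ \varphi_w\varphi_{\bar w}^\dagger}.$$

Each of the four factors is holomorphic on $\mathcal W$, equals $1$ at $w=0$, and has modulus at most $e^{O(m/\beta)}$. The first three have no zeros because $Z(w)\in B_{1/r}$. The fourth is the limit of

$$\langle G|e^{-2\tau H(w)}|G\rangle\big/\langle G|e^{-\tau H(w)}|G\rangle^2,$$

so it has no zeros by (i) and Hurwitz's theorem.

By the Borel–Carathéodory inequality, $L(w)=\log\mathsf{OPT}(w)$ is $O_\beta(m)$ within distance $\beta/2$ of $[0,1]$. By Lemma 5 and Eq. (4), it now suffices to compute the Taylor coefficients of $Z(w)$ and $L(w)$ at $0$, up to order $k=O_\beta(\log(m/\varepsilon))$.

*Computing the coefficients.* The Hamiltonian $H(0)$ is diagonal, with unique ground state $G$. Let $\mathcal E$ be the set of Hermitian terms multiplied by $w$. Each involves at most four modes. Give each term its own coupling $w_e$. By nondegenerate perturbation theory, the formulas above define $Z$ and $L$ as holomorphic functions of these couplings near zero.

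For $\mathcal F\subset\mathcal E$, let $Z_{\mathcal F}$ and $L_{\mathcal F}$ be their values when $w_e=w$ on $\mathcal F$ and $w_e=0$ elsewhere. Modes untouched by $\mathcal F$ remain at $x_i=0$.

Call two terms adjacent if they contain modes that are equal or coupled by some $J_{ij}$. This graph has degree $\mathrm{poly}(\Delta)$. Suppose $\mathcal F$ splits into two nonadjacent parts. Then the ground state is a wedge product of factors with definite particle numbers. The Brueckner map acts blockwise on block-diagonal $Z$, so both $Z_{\mathcal F}$ and $L_{\mathcal F}$ are additive over the parts.

It follows that the cluster weight

$$\sum_{\mathcal F'\subset\mathcal F}(-1)^{|\mathcal F\setminus\mathcal F'|}L_{\mathcal F'}$$

vanishes unless $\mathcal F$ is connected. It collects the monomials that contain every $w_e$ with $e\in\mathcal F$, so it is $O(w^{|\mathcal F|})$. The weights sum to $L$, and the same statements hold for $Z$. Only connected sets with at most $k$ terms therefore contribute up to order $k$. There are $m\,e^{O_\Delta(k)}$ such sets, and they can be listed in time polynomial in this bound [14].

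For each set with at most $k$ terms, perturbation theory takes place in dimension at most $2^{4k}$. Since $\Xi_0\equiv0$, each application of $\Xi_w$ to a truncated power series fixes one more order of $Z_{\mathcal F}$. Each cluster weight thus costs $2^{O(k)}$ operations, and the total cost is $(m/\varepsilon)^{O_{\Delta,\beta}(1)}$. ∎

## Appendix C: Technical lemmas

The first lemma is the standard interpolation step [13].

**Lemma 5** (Continuation). *For each $\kappa>0$ there is a constant $C$ with the following property. Let $L=\sum_jL_jz^j$ be a scalar or matrix function that is holomorphic, with norm at most $N$, within distance $\kappa$ of $[0,1]$. For each $k\ge1$ there are explicit numbers $|a_j|\le C^k$, independent of $L$, such that*

$$\Big\|L(1)-\sum_{j\le k}a_jL_j\Big\|\le CNe^{-k/C}.$$

*Proof.* By Lemma 2.2.3 of Ref. [13], there is an explicit polynomial $\phi$, with $\phi(0)=0$ and $\phi(1)=1$, that maps a disk of radius greater than $1$ into the given neighborhood. Truncate the Taylor series of $L\circ\phi$ at order $k$ and evaluate it at $1$. Cauchy's estimate bounds the tail. The number $a_j$ is a partial sum of the coefficients of $\phi^j$. ∎

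The second lemma supplies the starting point in Theorem 2.

**Lemma 6** (Natural orbitals). *Let $\psi$ be normalized and strongly $r$-nodeless, with $1<r\le2$. Let $\gamma_{ij}=\langle\psi|c_j^\dagger c_i|\psi\rangle$. Then no eigenvalue of $\gamma$ lies within $c(r)>0$ of $\frac12$. Exactly $n$ eigenvalues exceed $\frac12$, and their eigenvectors span a Slater in $B_{1/r}$.*

*Proof.* Let $1/r<u<r$, and let $x$ be a unit vector. Put $q=x^\dagger Q_ux$ and $A=1+y\,xx^\dagger Q_u$. Then

$$A^\dagger Q_uA-Q_u=(2\,\mathrm{Re}\,y+|y|^2q)\,Q_uxx^\dagger Q_u,\qquad M(A)=1+y\,x^\dagger Q_u\gamma x . \tag{C1}$$

If $2\,\mathrm{Re}\,y+|y|^2q\ge0$, then $A$ maps $C_{1/r}$ into $C_u$.

Suppose first that $\gamma x=\nu x$ with $\nu>0$. Choose $u\in\{r^{1/2},r^{-1/2}\}$ so that $|q|=\Omega_r(1)$. For $y=-2/q$, the matrix $A$ is an involution of norm $O_r(1)$ that preserves the form $Q_u$. It sends unit vectors of $C_{1/r}$ to vectors of $C_u$ with norm $\Omega_r(1)$.

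Since $u\le\sqrt r$, every matrix within a distance $\Omega_r(1)$ of this involution maps $C_{1/r}$ into $C_r$. But $y=-1/(\nu q)$ gives $M(A)=0$. Hence $|\nu-\frac12|\ge c(r)$.

Now let $u$ and $x$ be arbitrary, with $\mu=x^\dagger Q_u\gamma x\ne0$. The choice $y=-1/\mu$ gives $M(A)=0$. By Eq. (C1), this forces $2\,\mathrm{Re}\,\mu>q$. Such vectors $x$ are dense, so

$$Q_u(\gamma-\tfrac12)+(\gamma-\tfrac12)Q_u\succeq0 .$$

Thus $v^\dagger Q_uv$ is nondecreasing along the flow $e^{\tau(\gamma-1/2)}$. Letting $\tau\to-\infty$ shows that $Q_u$ is nonnegative on the spectral subspace $\gamma>\frac12$. Letting $\tau\to+\infty$ shows that it is nonpositive on the subspace $\gamma<\frac12$.

These subspaces have dimensions at most $n$ and $m-n$, and the dimensions sum to $m$. So the first has dimension $n$ and defines a Slater in $B_u$. Finally, let $u\downarrow1/r$. ∎
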